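# Marginal Values and Generic Strong Duality for Nondifferentiable Higher Order Symmetric Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We embed the Wolfe and Mond-Weir type higher order symmetric dual pairs of Gulati and Verma in a family, by subtracting a multiple $\tau\theta(y)$ of a nonnegative coercive weight. We assume that the kernel is $C^1$, that the higher order terms vanish to first order at zero, and that the invexity or pseudoinvexity hypotheses of weak duality hold along the family. Whenever the primal has a global solution, the rate at which its value decreases in $\tau$ equals the least weight of a dual solution with the same value. Strong duality therefore holds exactly when this rate is finite, and hence for almost every $\tau$ at which the primal is solvable. No Hessian condition is needed. If the primal is solvable for all small $\tau>0$, the duality gap of the original pair is the jump of the primal value at $0$.

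*2020 Mathematics Subject Classification.* 90C46; 49N15; 90C31.

*Keywords.* Higher order symmetric duality; invexity; marginal value; duality gap; self duality.

## 1. Introduction

Symmetric dual pairs go back to Dorn [8] for quadratic programs and to Dantzig, Eisenberg and Cottle [6] for nonlinear ones. Bazaraa and Goode [2] allowed cone constraints, and Mond and Schechter [15] added support functions. Higher order duals are due to Mangasarian [14], and were studied under invexity by Mond and Zhang [16].

Gulati and Verma [12] formulated the two higher order pairs considered here. Their strong duality results, Theorems 3.2 and 4.2 of [12], require a definite Hessian $\nabla_{pp}h$, a nonzero constraint vector, and an implication forcing $\bar p=0$. Related theorems were obtained or corrected in [1, 4, 7, 22], and later models over cones appear in [9, 21]. As far as we know, these results all retain a nondegeneracy condition on second derivatives. They do not determine when strong duality fails, or by how much.

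In convex programming these questions are answered by the stability theory of Gale [10], Rockafellar [19] and Geoffrion [11], which is our model. Its separation arguments are not available here. For nonconvex kernels a global minimax point need not even be stationary, and the positive result of Jin, Netrapalli and Jordan [13] on this question assumes strong concavity near the maximizers.

In this paper each pair is placed in a family indexed by $\tau$, with primal value $V(\tau)$. Under the hypotheses of weak duality for the family, we prove the following for both pairs, over arbitrary closed convex cones.

1. If the primal is solvable at $\tau$, then $-V'_+(\tau)$ exists in $[0,\infty]$ and equals the least weight of a dual solution with value $V(\tau)$. Its finiteness is necessary and sufficient for strong duality. Sufficiency uses invexity only at the given $\tau$.
2. Strong duality needs no qualification at almost every $\tau$ where the primal is solvable. For the Wolfe pair there is at most one exceptional $\tau$, provided invexity in $x$ holds everywhere with one continuous $\eta_1$.
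3. If the primal is solvable for all small $\tau>0$, the original dual has value $V(0+)$.
4. Both problems are solvable, with equal values, if they have feasible points whose support variables are interior points of their sets.

Our setting differs from [12] in four respects. We use global primal solutions. The normalization (2.1) replaces their pointwise compatibility condition on $g$ and $h$. The conditions on $\eta_1,\eta_2$ are imposed for all comparison points in the cones. Finally, the dual solution may have a different second component from the primal one, which Example 5.3 shows to be unavoidable. Corollary 5.1 recovers the unmoved dual solution in the negative definite case.

## 2. Preliminaries

Let $K_1\subset\mathbb R^n$ and $K_2\subset\mathbb R^m$ be closed convex cones, and let $C\subset\mathbb R^n$ and $D\subset\mathbb R^m$ be nonempty compact convex sets. We write $B(a,R)$ for a closed ball, $N_X(x)$ for the normal cone, $s(x|C)=\max_{w\in C}x^Tw$, and $K^*=\{a:a^Tx\ge0\text{ for all }x\in K\}$. Recall that
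$$\partial s(x|C)=\{w\in C:x^Tw=s(x|C)\},\qquad N_K(x)=\{a\in-K^*:a^Tx=0\}.$$

Throughout, $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is $C^1$. The functions $h(x,y,p)$ and $g(x,y,r)$ are differentiable in $p\in\mathbb R^m$ and $r\in\mathbb R^n$, and for all $(x,y)$,
$$h(x,y,0)=g(x,y,0)=0,\qquad\nabla_ph(x,y,0)=0,\qquad\nabla_rg(x,y,0)=0.\tag{2.1}$$
The usual first and second order models satisfy (2.1).

**Definition 2.1** (cf. [12, 16])**.** A function $\varphi$ is *higher order invex* at $u$ on $K$, with respect to $\eta$ and $k$, if for all $x\in K$ and all $r$,
$$\varphi(x)-\varphi(u)-k(r)+r^T\nabla k(r)\ \ge\ \eta(x,u)^T[\nabla\varphi(u)+\nabla k(r)].$$
It is *higher order pseudoinvex* if the left side is nonnegative whenever the right side is.

**Definition 2.2.** A *weight* is a function $\theta=\theta_0+s(\cdot|E)$, with $\theta_0\in C^1(\mathbb R^m)$ and $E$ nonempty, compact and convex, which is nonnegative and coercive on $K_2$. Coercive means that $\theta(y)\to\infty$ as $|y|\to\infty$ in $K_2$.

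Examples are $|y|$, $|y|^2$ and, on the orthant, $\sum_i y_i$. We fix a weight and put, for $\tau\ge0$,
$$f_\tau(x,y)=f(x,y)-\tau\theta_0(y),\qquad D_\tau=D+\tau E,$$
$$\Phi_\tau(x,y)=f_\tau(x,y)+s(x|C)-s(y|D_\tau)=\Phi_0(x,y)-\tau\theta(y).$$

**Definition 2.3.** Let $X,S$ be closed convex sets. Let $\Psi(x,y)=\phi(x,y)+\alpha(x)-\beta(y)$, where $\phi$ is $C^1$ and $\alpha,\beta$ are finite convex functions on the whole spaces. For $(x,y)\in X\times S$ put
$$\rho_1(x,y)=\operatorname{dist}\big(-\nabla_x\phi(x,y),\ \partial\alpha(x)+N_X(x)\big),$$
$$\rho_2(x,y)=\operatorname{dist}\big(\nabla_y\phi(x,y),\ \partial\beta(y)+N_S(y)\big).$$
The pair is *$y$-stationary* if $\rho_2=0$, and *stationary* if $\rho_1=\rho_2=0$. Unless stated otherwise, $X=K_1$ and $S=K_2$.

Subdifferentials have closed graphs, so $\rho_1$ and $\rho_2$ are lower semicontinuous. Also, $\rho_1(x,\cdot)$ is continuous. If $y$ maximizes $\Psi(x,\cdot)$ on $S$, then $(x,y)$ is $y$-stationary.

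The next lemma combines the linking argument of Rabinowitz's saddle point theorem [18] with Moreau's regularization [17].

**Lemma 2.4.** *Let $\Psi$ be as in Definition 2.3 and let $(x_0,y_0)\in X\times S$. Suppose that $c_0=\inf_X\Psi(\cdot,y_0)$ is finite, and that $S$ is bounded or $-\Psi(x_0,\cdot)$ is coercive on $S$. Then for every $\delta>0$ some point of $X\times S$ satisfies*
$$\Psi\ge c_0,\qquad\rho_1\le\delta,\qquad\rho_2\le\delta.$$
*If $X$ and $S$ are compact, the same holds with $\delta=0$.*

*Proof.* Put $c_1=\max_S\Psi(x_0,\cdot)\ge c_0$ and $T=(c_1-c_0+3)/\delta$. Choose $R>1$ so that $\Psi(x_0,y)\le c_0-3$ whenever $y\in S$ and $|y-y_0|\ge R-1$. Let
$$X'=X\cap B(x_0,R+T+1),\qquad S'=S\cap B(y_0,R+T+1).$$
After cutting $\phi$ off outside a neighbourhood of $X'\times S'$, we may assume that $|\nabla\phi|\le\ell$ everywhere.

Define $\alpha_k(x)=\min_{x'\in X'}[\alpha(x')+\frac k2|x-x'|^2]$, and let $x'$ denote the minimizer. By [17], $\alpha_k$ is $C^1$ and
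$$\nabla\alpha_k(x)=k(x-x')\in\partial\alpha(x')+N_{X'}(x').\tag{2.2}$$
Define $\beta_k$ and $y'$ in the same way from $\beta$ and $S'$, and put $\psi_k=\phi+\alpha_k-\beta_k$. For all $x$ and $y$,
$$\psi_k(x,y_0)\ge\Psi(x',y_0)-\ell|x-x'|+\tfrac k2|x-x'|^2\ge\mu_k:=c_0-\tfrac{\ell^2}{2k},$$
$$\psi_k(x_0,y)\le\Psi(x_0,y')+\ell|y-y'|-\tfrac k2|y-y'|^2.$$
Let $Q=\{x_0\}\times B(y_0,R)$. For large $k$ we have $\mu_k\ge c_0-1$ and $\psi_k\le c_1+1$ on $Q$. Considering separately the cases $|y-y'|\le1$ and $|y-y'|>1$, we also get $\psi_k\le c_0-2$ on the rim $|y-y_0|=R$ of $Q$.

We claim that $|\nabla\psi_k|\le\delta$ somewhere on the compact set
$$Z=\{\psi_k\ge\mu_k\}\cap\{\operatorname{dist}(\cdot,Q)\le T\}.$$
Otherwise a partition of unity gives a smooth, compactly supported vector field $\Xi$ with $|\Xi|\le1$, with $\Xi^T\nabla\psi_k\le0$ everywhere, and with $\Xi^T\nabla\psi_k\le-\delta$ on $Z$. Follow its flow from $Q$ for time $T$. A trajectory ending in $\{\psi_k\ge\mu_k\}$ would stay in $Z$, so its final value would be at most $c_1+1-\delta T=c_0-2<\mu_k$, which is absurd. Hence the final image of $Q$ misses $\mathbb R^n\times\{y_0\}$. The image of the rim misses this set at all times. Projecting onto the $y$-space contradicts the homotopy invariance of the Brouwer degree at $y_0$. The claim follows.

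Choose $(x_k,y_k)\in Z$ with $|\nabla\psi_k(x_k,y_k)|\le\delta$. Then $k|x_k-x_k'|$ and $k|y_k-y_k'|$ are at most $\ell+\delta$. Along a subsequence, $(x_k,y_k)\to(x,y)\in X'\times S'$ and $\psi_k(x_k,y_k)\to\Psi(x,y)\ge c_0$. The added ball constraints are inactive at $(x,y)$. Passing to the limit in (2.2) and its analogue for $\beta_k$ gives $\rho_1,\rho_2\le\delta$.

In the compact case, let $\delta\downarrow0$ and use lower semicontinuity. □

The following proposition takes the place of the Fritz John argument. It assumes no convexity of $\phi$.

**Proposition 2.5.** *Let $\Phi=\phi+\alpha-\beta$ be as in Definition 2.3, on $K_1\times K_2$. Let $\vartheta(y)$ be the sum of a $C^1$ function and a finite convex function, coercive on $K_2$. Let $U$ be a neighbourhood of $\bar x\in K_1$, and let $c,R\in\mathbb R$. Assume that*

*(i) $\Phi(\bar x,\cdot)\le c$ on $K_2$, with equality at some point where $\vartheta<R$;*

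*(ii) there are $\epsilon_k\downarrow0$ and $\gamma_k\to0$ such that every $y$-stationary pair of $\Phi-\epsilon_k\vartheta$ with $x\in U$ and $\vartheta(y)<R$ satisfies*
$$\Phi(x,y)-\epsilon_k\vartheta(y)\ge c-\epsilon_k(R+\gamma_k).$$

*Then $\Phi$ has a stationary pair $(\bar x,v)$ with $\Phi(\bar x,v)=c$ and $\vartheta(v)\le R$.*

*Proof.* Put $Y=\{v\in K_2:\Phi(\bar x,v)=c\}$ and $\rho(v)=\rho_1(\bar x,v)$. By (i), $(\bar x,v)$ is $y$-stationary for every $v\in Y$. Suppose, for a contradiction, that $\rho>0$ on the compact set $Y\cap\{\vartheta\le R\}$. Let $t>0$ be the maximum of $2(R-\vartheta)/\rho^2$ on this set, attained at $v_0$. Then
$$\min_Y\big[\vartheta+\tfrac t2\rho^2\big]=R.\tag{2.3}$$
The point $v_0$ is a minimizer, and every minimizer has $\rho>0$ and $\vartheta<R$.

Let $X=K_1\cap B(\bar x,1)$. Let $S$ be the intersection of $K_2$ with a closed ball whose interior contains $K_2\cap\{\vartheta\le R\}$. On $X\times S$ consider
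$$\Psi_k(x,y)=\Phi(x,y)+\frac{|x-\bar x|^2}{2t\epsilon_k}-\epsilon_k\vartheta(y).$$
Let $\omega$ be the modulus of continuity of $\nabla_x\phi$ on $X\times S$. For $x\in X$ and $d=|x-\bar x|$, the subgradient inequality gives
$$\Phi(x,v_0)\ge c-(\rho(v_0)+\omega(d))\,d.$$
The quantity $d^2/(2t\epsilon_k)-(\rho(v_0)+\omega(d))d$ is negative only when $d=O(\epsilon_k)$. It is therefore at least $-\frac t2\epsilon_k\rho(v_0)^2-o(\epsilon_k)$. Lemma 2.4, with $y_0=v_0$, now gives a stationary pair $(x_k,y_k)$ of $\Psi_k$ on $X\times S$ with
$$\Psi_k(x_k,y_k)\ge c-\epsilon_kR-o(\epsilon_k).\tag{2.4}$$

Put $q_k=(x_k-\bar x)/(t\epsilon_k)$. Stationarity in $x$ says that
$$-\nabla_x\phi(x_k,y_k)-q_k\in\partial\alpha(x_k)+N_X(x_k).\tag{2.5}$$
Testing this inclusion at $\bar x$, we obtain
$$t\epsilon_k|q_k|^2\le\alpha(\bar x)-\alpha(x_k)-\nabla_x\phi(x_k,y_k)^T(x_k-\bar x).$$
Since $\alpha$ is Lipschitz on $X$, the $q_k$ are bounded. Thus $x_k-\bar x=O(\epsilon_k)$, and the same inequality yields
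$$\Phi(x_k,y_k)\le\Phi(\bar x,y_k)-t\epsilon_k|q_k|^2+o(\epsilon_k).\tag{2.6}$$
Combining (2.4) and (2.6),
$$\frac{c-\Phi(\bar x,y_k)}{\epsilon_k}+\vartheta(y_k)+\frac t2|q_k|^2\le R+o(1).$$

The first term is nonnegative. Pass to a subsequence with $y_k\to v$ and $q_k\to q$. Then $v\in Y$ and $\vartheta(v)+\frac t2|q|^2\le R$, while (2.5) gives $|q|\ge\rho(v)$. Hence $v$ is a minimizer in (2.3), $|q|=\rho(v)>0$, and $\vartheta(v)<R$.

For large $k$ we therefore have $x_k\in U$ and $\vartheta(y_k)<R$, and the ball constraint on $y_k$ is inactive. So (ii) applies to $(x_k,y_k)$. But (2.6) gives
$$\Phi(x_k,y_k)-\epsilon_k\vartheta(y_k)\le c-\epsilon_k\big[R+\tfrac t2\rho(v)^2\big]+o(\epsilon_k),$$
which contradicts (ii). □

## 3. Wolfe Type Higher Order Symmetric Duality

Write
$$F_\tau=\nabla_yf_\tau(x,y)-z+\nabla_ph(x,y,p),\qquad G=\nabla_xf(u,v)+w+\nabla_rg(u,v,r).$$

**Primal Problem (WHP$_\tau$):** Minimize
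$$L_\tau=f_\tau(x,y)+s(x|C)-y^Tz+h(x,y,p)-p^T\nabla_ph(x,y,p)-y^TF_\tau$$
subject to
$$-F_\tau\in K_2^*,\quad p^TF_\tau\ge0,\quad x\in K_1,\quad y\in K_2,\quad z\in D_\tau.$$

**Dual Problem (WHD$_\tau$):** Maximize
$$M_\tau=f_\tau(u,v)-s(v|D_\tau)+u^Tw+g(u,v,r)-r^T\nabla_rg(u,v,r)-u^TG$$
subject to
$$G\in K_1^*,\quad r^TG\le0,\quad u\in K_1,\quad v\in K_2,\quad w\in C.$$

For $\tau=0$ and orthants this is the pair of [12], with the objectives in the form reached in the proof of their Theorem 3.1. Their displayed objectives omit $-z$ and $w$ from the last brackets.

Let $V(\tau)$ be the primal infimum and $W(\tau)$ the dual supremum. Optimal solutions are always global. We say that *strong duality holds at $\tau$* if both problems have optimal solutions and $V(\tau)=W(\tau)$.

Two facts follow directly from (2.1) and the definitions.

**(A)** Let $(x,y)\in K_1\times K_2$.

- If $z\in D_\tau$ and $\nabla_yf_\tau(x,y)-z\in N_{K_2}(y)$, then $(x,y,z,0)$ is primal feasible, with value $f_\tau(x,y)+s(x|C)-y^Tz$.
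- If $w\in C$ and $-\nabla_xf(x,y)-w\in N_{K_1}(x)$, then $(x,y,w,0)$ is dual feasible, with value $f_\tau(x,y)-s(y|D_\tau)+x^Tw$.

In particular, a $y$-stationary pair of $\Phi_\tau$ gives a primal feasible point of value $\Phi_\tau(x,y)$. A stationary pair gives feasible points of both problems with this value.

**(B)** The dual feasible set does not depend on $\tau$, and $M_\tau=M_0-\tau\theta(v)$.

**Hypothesis (H$_\tau$).**

(i) At each dual feasible $(u,v,w,r)$, the function $f(\cdot,v)+(\cdot)^Tw$ is higher order invex at $u$ on $K_1$, with respect to some $\eta_1$ and $g(u,v,\cdot)$. For some $\nu\ge0$, we have $\eta_1(x',u)+u+\nu r\in K_1$ for all $x'\in K_1$.

(ii) At each primal feasible $(x,y,z,p)$, the function $-f_\tau(x,\cdot)+(\cdot)^Tz$ is higher order invex at $y$ on $K_2$, with respect to some $\eta_2$ and $-h(x,y,\cdot)$. For some $\nu\ge0$, we have $\eta_2(v',y)+y+\nu p\in K_2$ for all $v'\in K_2$.

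Here $\eta_1,\eta_2,\nu$ may depend on $\tau$ and on the feasible point. The choice made in [12] is $\nu=1$. We record their weak duality argument together with its two intermediate inequalities.

**Theorem 3.1 (Weak Duality).** *Assume (H$_\tau$). Every primal feasible point satisfies*
$$\Phi_\tau(x,v')\le f_\tau(x,v')+s(x|C)-z^Tv'\le L_\tau\qquad(v'\in K_2),\tag{3.1}$$
*and every dual feasible point satisfies*
$$\Phi_\tau(x',v)\ge f_\tau(x',v)+w^Tx'-s(v|D_\tau)\ge M_\tau\qquad(x'\in K_1).\tag{3.2}$$
*Consequently $V(\tau)\ge W(\tau)$.*

*Proof.* The first inequalities follow from the definition of a support function. By invexity, the middle term of (3.1) is at most $L_\tau+(\eta_2(v',y)+y)^TF_\tau$. The constraints give
$$(\eta_2(v',y)+y)^TF_\tau\le-\nu p^TF_\tau\le0.$$
Likewise, the middle term of (3.2) is at least $M_\tau+(\eta_1(x',u)+u)^TG\ge M_\tau$. Finally, take $v'=v$ and $x'=x$. □

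**Theorem 3.2 (Strong Duality).** *Let $(\bar x,\bar y,\bar z,\bar p)$ be an optimal solution of (WHP$_\tau$), assume (H$_\tau$), and put*
$$\kappa(\tau)=\liminf_{\epsilon\downarrow0}\frac{V(\tau)-V(\tau+\epsilon)}{\epsilon}.$$

*(I) If $\kappa(\tau)<\infty$, strong duality holds at $\tau$. More precisely, there are $\bar v,\bar w,\hat z$ with $\theta(\bar v)\le\kappa(\tau)$ such that $(\bar x,\bar v,\hat z,0)$ and $(\bar x,\bar v,\bar w,0)$ are optimal for the primal and the dual.*

*(II) If also (H$_{\tau+\epsilon}$) holds for all small $\epsilon>0$, then the lower limit is a limit, and*
$$\kappa(\tau)=\min\{\theta(v):(u,v,w,r)\text{ is dual feasible and }M_\tau=V(\tau)\},\tag{3.3}$$
*where $\min\emptyset=\infty$. Thus strong duality holds at $\tau$ if and only if $\kappa(\tau)<\infty$.*

*Proof.* (I) Put $c=V(\tau)$. Let $\hat V(\epsilon)$ be the infimum of $\Phi_{\tau+\epsilon}$ over its $y$-stationary pairs with $|x-\bar x|\le1$. By (A), $\hat V(\epsilon)\ge V(\tau+\epsilon)$, so
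$$\hat\kappa:=\liminf_{\epsilon\downarrow0}\frac{c-\hat V(\epsilon)}\epsilon\le\kappa(\tau).\tag{3.4}$$
The existence argument uses only $\hat\kappa<\infty$.

By (3.1), $\Phi_\tau(\bar x,\cdot)\le c$ on $K_2$. Hence $\Phi_{\tau+\epsilon}(\bar x,\cdot)\le c-\epsilon\theta$, and this function attains its maximum on $K_2$ at some $a_\epsilon$. The pair $(\bar x,a_\epsilon)$ is $y$-stationary, so
$$\frac{c-\Phi_\tau(\bar x,a_\epsilon)}\epsilon+\theta(a_\epsilon)\le\frac{c-\hat V(\epsilon)}\epsilon.$$
Both terms on the left are nonnegative. Take $\epsilon_k\downarrow0$ realizing the lower limit in (3.4). The points $a_{\epsilon_k}$ are bounded, and any cluster point $a$ satisfies $\Phi_\tau(\bar x,a)=c$ and $\theta(a)\le\hat\kappa$.

For every $R>\hat\kappa$, Proposition 2.5 now applies to a tail of $(\epsilon_k)$, with $\Phi=\Phi_\tau$, $\vartheta=\theta$, $U=B(\bar x,1)$ and $\gamma_k=0$. It gives a stationary pair $(\bar x,v_R)$ of value $c$ with $\theta(v_R)\le R$. Letting $R\downarrow\hat\kappa$ along a suitable sequence, we obtain a stationary pair $(\bar x,\bar v)$ of value $c$ with $\theta(\bar v)\le\hat\kappa$. Fact (A) supplies $\hat z$ and $\bar w$, and Theorem 3.1 gives optimality.

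(II) Suppose a dual feasible point has $M_\tau=c$. By (B) and weak duality at $\tau+\epsilon$,
$$V(\tau+\epsilon)\ge c-\epsilon\theta(v).$$
The upper limit of the difference quotient is therefore at most $\theta(v)$. If $\kappa(\tau)<\infty$, this and (I) prove that the limit exists and that (3.3) holds. If $\kappa(\tau)=\infty$, it shows that the set in (3.3) is empty. □

Part (a) of the next theorem uses the almost everywhere differentiability of a monotone value, an idea borrowed from Struwe [20]. Part (b) is related to the Slater condition for invex programs [3] and to the links between invexity and derivative-free convexity properties surveyed by Craven [5].

**Theorem 3.3 (Generic Strong Duality and the Duality Gap).** *Assume (H$_\tau$) for $0\le\tau<\bar\tau$. Let $\Sigma$ be the set of $\tau\in[0,\bar\tau)$ for which the primal has an optimal solution.*

*(a) Strong duality holds at every $\tau\in\Sigma$ outside a set of Lebesgue measure zero.*

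*(b) Suppose that $f(\cdot,v)+(\cdot)^Tw$ is higher order invex with respect to one $\eta_1$ and $g(u,v,\cdot)$ at all $u\in K_1$, for all $v\in K_2$ and $w\in C$. Suppose also that $\eta_1(x,u)$ is continuous in $u$ and that $\eta_1(x,u)+u\in K_1$ for $x,u\in K_1$. Then the only possible exception in (a) is*
$$\tau_*=\inf\{\tau\ge0:\text{(WHP}_\tau\text{) is feasible}\}.$$

*(c) If $(0,\bar\tau)\subset\Sigma$, then, without the assumptions of (b), strong duality holds at every $\tau\in(0,\bar\tau)$, $V$ is convex there, and*
$$W(0)=\lim_{\tau\downarrow0}V(\tau).$$
*Thus, when $V(0)$ is finite, the duality gap at $0$ equals $V(0)-V(0+)$.*

*Proof.* (a) Take a primal feasible point at $\tau$ with first component $x$ and value $\ell$, and let $\tau'>\tau$. By (3.1),
$$\Phi_{\tau'}(x,\cdot)\le\ell-(\tau'-\tau)\theta\quad\text{on }K_2.$$
This function attains its maximum, so (A) gives $V(\tau')\le\ell$. Hence $V$ is nonincreasing. The set where it is finite is an interval containing $\Sigma$. By Lebesgue's theorem, $V$ has a finite derivative almost everywhere in that interval, and Theorem 3.2(I) applies.

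(b) Let $\tau\in\Sigma$ with $\tau>\tau_*$, and use the notation of the proof of Theorem 3.2. Choose $\tau'<\tau$ and a primal feasible point at $\tau'$, with first component $x_0$ and value $\ell_0$. Let $\pi$ be the projection onto $K_1$, and put
$$\xi(u)=\eta_1(x_0,\pi u)+\pi u\in K_1.$$
By Peano's theorem there is $t_0>0$ such that, for each $x\in K_1\cap B(\bar x,1)$, the problem $\dot u=\xi(u)-u$, $u(0)=x$, has a solution on $[0,t_0]$. Since
$$u(t)=e^{-t}x+\int_0^te^{\sigma-t}\xi(u(\sigma))\,d\sigma\in K_1,$$
we have $\dot u=\eta_1(x_0,u)$.

For $v\in K_2$ and $w\in C$, put $\chi(t)=f(u(t),v)+w^Tu(t)$. Invexity with $r=0$ gives $\chi'\le f(x_0,v)+w^Tx_0-\chi$. Integrating and maximizing over $w$, we get, with $\lambda=1-e^{-t}$,
$$\Phi_\tau(u(t),v)\le(1-\lambda)\Phi_\tau(x,v)+\lambda\Phi_\tau(x_0,v)\qquad(v\in K_2).\tag{3.5}$$

Now let $\epsilon$ be small, and let $(x,y)$ be a $y$-stationary pair of $\Phi_{\tau+\epsilon}$ with value $\ell$ and $|x-\bar x|\le1$. By (A) and (3.1),
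$$\Phi_\tau(x,\cdot)\le\ell+\epsilon\theta,\qquad\Phi_\tau(x_0,\cdot)\le\ell_0-(\tau-\tau')\theta.$$
Choose $t$ so that $\lambda=2\epsilon/(\tau-\tau')$. Then (3.5) gives
$$\Phi_\tau(u(t),\cdot)\le(1-\lambda)\ell+\lambda\ell_0-\epsilon\theta.$$
The left side attains its maximum on $K_2$, so $c\le(1-\lambda)\ell+\lambda\ell_0$ by (A). Thus $\ell\ge c-O(\epsilon)$, uniformly in $(x,y)$. Hence $\hat\kappa<\infty$ in (3.4), and the proof of Theorem 3.2(I) gives strong duality.

(c) By (a), $V=W$ on a dense subset of $(0,\bar\tau)$, and the dual is feasible. By (B), $W$ is a supremum of affine functions. Since $W\le V<\infty$ on $(0,\bar\tau)$, it is finite, convex and continuous there. A monotone function that agrees with a continuous function on a dense subset of an open interval agrees with it throughout. So $V=W$ on $(0,\bar\tau)$. Its right derivative is finite, and Theorem 3.2(I) gives dual attainment.

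Finally, $M_\tau\uparrow M_0$ as $\tau\downarrow0$ at each dual feasible point. Interchanging suprema gives $W(0)=\sup_{0<\tau<\bar\tau}W(\tau)=V(0+)$. □

The next result does not assume that either problem is solvable.

**Theorem 3.4 (Existence).** *Assume (H$_0$). Suppose that the primal has a feasible point with $z\in\operatorname{int}D$ and the dual has one with $w\in\operatorname{int}C$. Then strong duality holds at $0$.*

*Proof.* Let the two points be $(x_0,y_0,z_0,p_0)$ and $(u_0,v_0,w_0,r_0)$. Replace $f$, $C$, $D$ by $f+w_0^Tx-z_0^Ty$, $C-w_0$, $D-z_0$. This only translates the variables $w$ and $z$, so we may assume $w_0=0$ and $z_0=0$. Then $C$ and $D$ contain balls of some radius $\varrho>0$ about the origin. By (3.1) and (3.2), there is a constant $A$ with
$$f(x_0,\cdot)\le A\text{ on }K_2,\qquad f(\cdot,v_0)\ge-A\text{ on }K_1.$$

For $\frac34<\lambda<1$, apply Lemma 2.4 on $K_1\times K_2$ to $f(x,y)+\lambda s(x|C)-\lambda s(y|D)$, with base point $(x_0,v_0)$ and $\delta=(1-\lambda)\varrho$. We obtain $(x,y)$ and
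$$w\in\lambda\,\partial s(x|C)+B(0,\delta)\subset C,\qquad z\in\lambda\,\partial s(y|D)+B(0,\delta)\subset D$$
such that $-\nabla_xf(x,y)-w\in N_{K_1}(x)$ and $\nabla_yf(x,y)-z\in N_{K_2}(y)$. By (A), (3.1) and (3.2),
$$f(x,v_0)-z^Tv_0\le f(x,y)-y^Tz,\qquad f(x,y)+x^Tw\le f(x_0,y)+w^Tx_0.$$
Also, $x^Tw\ge(\lambda\varrho-\delta)|x|\ge\frac\varrho2|x|$, and similarly $y^Tz\ge\frac\varrho2|y|$. Hence
$$\tfrac\varrho2(|x|+|y|)\le2A+s(x_0|C)+s(v_0|D).$$
As $\lambda\uparrow1$, a subsequence of these pairs converges to a stationary pair of $\Phi_0$. Fact (A) and Theorem 3.1 finish the proof. □

In particular, suppose both original problems are feasible. After $C$ and $D$ are enlarged by balls of any positive radii, strong duality holds whenever the enlarged pair satisfies the weak duality hypothesis.

**Theorem 3.5 (Converse Duality).** *Let $\tilde\theta=\tilde\theta_0+s(\cdot|\tilde E)$ be a weight on $K_1$. Let $\tilde W(\sigma)$ be the dual value for the data $f(x,y)+\sigma\tilde\theta_0(x)$, $C+\sigma\tilde E$, $D$. Assume the weak duality hypothesis for these data for $0\le\sigma<\bar\sigma$.*

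*If the dual is solvable at such a $\sigma$, then $\tilde W'_+(\sigma)$ exists in $[0,\infty]$. It equals the minimum of $\tilde\theta(x)$ over primal feasible points of value $\tilde W(\sigma)$. Strong duality holds exactly when this derivative is finite, and hence for almost every $\sigma$ at which the dual is solvable.*

*Proof.* Interchange $K_1$ with $K_2$ and $C$ with $D$, and use
$$\tilde f(y,x)=-f(x,y),\quad\tilde h(y,x,r)=-g(x,y,r),\quad\tilde g(y,x,p)=-h(x,y,p).$$
This exchanges the two problems, changes the signs of their objectives, and preserves the weak duality hypothesis. Apply Theorems 3.2 and 3.3(a). □

### 3.1. Self Duality

Suppose that $n=m$, $K_1=K_2$, $C=D$, $f(x,y)=-f(y,x)$ and $h(x,y,p)=-g(y,x,p)$. The preceding interchange then leaves the data unchanged. It maps primal feasible points to dual feasible points of opposite value, so $W(0)=-V(0)$.

If the primal is solvable at $0$ and (H$_\tau$) holds for small $\tau\ge0$, Theorem 3.2 shows that $V(0)=0$ if and only if $\kappa(0)<\infty$.

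## 4. Mond-Weir Type Higher Order Symmetric Duality

We keep the notation $F_\tau$ and $G$.

**Primal Problem (MHP$_\tau$):** Minimize
$$L_\tau=f_\tau(x,y)+s(x|C)-y^Tz+h(x,y,p)-p^T\nabla_ph(x,y,p)$$
subject to
$$-F_\tau\in K_2^*,\quad y^TF_\tau\ge0,\quad p^TF_\tau\ge0,\quad x\in K_1,\quad z\in D_\tau.$$

**Dual Problem (MHD$_\tau$):** Maximize
$$M_\tau=f_\tau(u,v)-s(v|D_\tau)+u^Tw+g(u,v,r)-r^T\nabla_rg(u,v,r)$$
subject to
$$G\in K_1^*,\quad u^TG\le0,\quad r^TG\le0,\quad v\in K_2,\quad w\in C.$$

In this section $V$, $W$ and $\kappa$ refer to this pair. Let (H$'_\tau$) be (H$_\tau$) with "pseudoinvex" in place of "invex".

**Theorem 4.1 (Weak Duality).** *Under (H$'_\tau$), inequalities (3.1) and (3.2) hold for this pair, and $V(\tau)\ge W(\tau)$.*

*Proof.* As in [12], the constraints give
$$\eta_1(x',u)^TG\ge-u^TG-\nu r^TG\ge0,\qquad\eta_2(v',y)^TF_\tau\le-y^TF_\tau-\nu p^TF_\tau\le0.$$
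Pseudoinvexity turns these into (3.2) and (3.1), respectively. □

**Theorem 4.2 (Strong Duality).** *Assume (H$'_\tau$) for $0\le\tau<\bar\tau$.*

*(I) If (MHP$_\tau$) is solvable at such a $\tau$, then $\kappa(\tau)$ is a limit and satisfies (3.3). Strong duality holds if and only if $\kappa(\tau)<\infty$, with solutions of the form given in Theorem 3.2(I). Sufficiency needs (H$'_\tau$) only at this $\tau$.*

*(II) Strong duality holds for almost every $\tau\in[0,\bar\tau)$ at which the primal is solvable.*

*(III) If the primal is solvable throughout $(0,\bar\tau)$, strong duality holds throughout that interval, and $W(0)=V(0+)$.*

*(IV) Under (H$'_0$) alone, strong duality holds at $0$ if the primal and the dual have feasible points with $z\in\operatorname{int}D$ and $w\in\operatorname{int}C$, respectively.*

*Proof.* The points described in (A) satisfy $y^TF_\tau=0$ and $x^TG=0$, respectively. They are therefore feasible for the Mond-Weir problems, with the same values. Fact (B) is unchanged. The proofs of Theorems 3.2, 3.3(a), 3.3(c) and 3.4 use the two programs only through (A), (B), (3.1), (3.2), and the translation of $w$ and $z$. All of these remain valid, so those proofs give (I)–(IV). □

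**Theorem 4.3 (Converse Duality).** *Theorem 3.5 holds for the Mond-Weir pair, with pseudoinvexity in place of invexity.*

*Proof.* The interchange used for Theorem 3.5 also exchanges the Mond-Weir problems. Apply Theorem 4.2. □

For the same reason, the self duality statement of Section 3.1 holds for this pair.

## 5. Special Cases

**(1) Families requiring no further invexity of $f$.** Suppose the (pseudo)invexity conditions of [12] hold at all points, with $\nu=0$, for a pair with nondifferentiable term $s(y|E)$. Suppose also that $0\in E$ and $s(\cdot|E)>0$ on $K_2\setminus\{0\}$, as for a norm. Take $D=\{0\}$ and $\theta=s(\cdot|E)$. Since $\tau E\subset E$ for $\tau\le1$, the conditions hold along the family. Thus, for almost every coefficient $\tau\in(0,1)$ of the nondifferentiable term, primal solvability alone gives strong duality.

Likewise, invexity at all points is preserved along the family when $E=\{0\}$ and $\theta_0$ is invex with respect to $\eta_2$.

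**(2) Lower order models.** Taking $g=h=0$ gives first order pairs of the kind studied in [2, 6, 15]. Quadratic $g$ and $h$ give second order pairs. For the Lagrangian of a convex program with $\theta(y)=\sum_i y_i$, formula (3.3) is the classical marginal value formula; see [11, 19].

**(3) The negative definite case.** Proposition 2.5 also yields a dual solution at the original point, with no hypothesis on perturbed problems.

**Corollary 5.1.** *Consider either pair at $\tau=0$, under its weak duality hypothesis. Let $(\bar x,\bar y,\bar z,0)$ be primal optimal, with $\bar y\in K_2$ and value $c=\Phi_0(\bar x,\bar y)$. Suppose that $h$ is continuous and that, for some $d>0$, we have $h(x,y,p)<0$ whenever $0<|p|\le d$ and $(x,y)$ lies in a compact neighbourhood of $(\bar x,\bar y)$. Then some $(\bar x,\bar y,\bar w,0)$ is dual optimal with value $c$.*

*Proof.* Put $\vartheta(y)=|y-\bar y|$. Let $(x,y)$ be a $y$-stationary pair of $\Phi_0-\epsilon\vartheta$ in the given neighbourhood. Then
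$$\nabla_yf(x,y)-z=\zeta+b$$
for some $z\in\partial s(y|D)$, $\zeta\in N_{K_2}(y)$ and $|b|\le\epsilon$.

Let $p$ maximize $h(x,y,p)+p^T(\zeta+b)$ subject to $|p|\le d$ and $p^T\zeta\le0$. Comparison with $p=0$ gives $h(x,y,p)\ge-\epsilon d$. By compactness, $p\to0$ uniformly as $\epsilon\to0$. The ball constraint is thus inactive for small $\epsilon$, and
$$F_0=\zeta+b+\nabla_ph(x,y,p)=\mu\zeta,\qquad\mu\ge0,\qquad\mu p^T\zeta=0.$$
Hence $(x,y,z,p)$ is feasible for both primal problems, with $y^TF_0=p^TF_0=0$. Optimality gives
$$c\le\Phi_0(x,y)+h(x,y,p)+p^T(\zeta+b)\le\Phi_0(x,y)+\epsilon|p|.$$
Together with (3.1), this verifies the hypotheses of Proposition 2.5 for every small $R>0$. Letting $R\downarrow0$ shows that $(\bar x,\bar y)$ is stationary. Now use (A) and weak duality. □

Under (2.1), the condition on $h$ holds if $h$ is $C^2$ and $\nabla_{pp}h(\bar x,\bar y,0)$ is negative definite. It also holds for $h=-|p|^4$. The nonvanishing hypothesis (ii) of [12, Theorems 3.2 and 4.2] is not used.

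**(4) Examples.** In both examples we take the Wolfe pair with $K_1=K_2=\mathbb R_+$, $C=D=E=\{0\}$, $g=h=0$ and $0\le\tau<1$.

**Example 5.2.** Let $f=x+y(x-1)^2$ and $\theta=y$. Hypothesis (H$_\tau$) holds by convexity and concavity. The primal minimizes $x$ subject to $(x-1)^2\le\tau$, so $V(\tau)=1-\sqrt\tau$. For $\tau>0$ there is a dual solution with $v=1/(2\sqrt\tau)=\kappa(\tau)$. At $0$ we have $\kappa(0)=\infty$, so strong duality fails. The exception allowed in Theorem 3.3(b) can therefore occur.

**Example 5.3.** Let
$$f=e^x+(e^y-1)(2-e^x),\qquad\theta=e^y-1.$$
The kernel is neither convex in $x$ nor concave in $y$. Since $f_\tau$ is affine in $e^x$ and in $e^y$, (H$_\tau$) holds with $\eta_i(a,b)=e^{a-b}-1$ and $\nu=0$. Primal feasibility requires $e^x\ge2-\tau$, and
$$L_\tau=e^x+(e^x-2+\tau)(ye^y-e^y+1).$$
Thus $V(\tau)=2-\tau$, attained at $\bar x=\ln(2-\tau)$ with any $\bar y\ge0$.

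At all these solutions $\nabla_{pp}h$, $\nabla_{yy}f_\tau$ and $F_\tau$ vanish, so the theorems of [12] apply for no value of $\tau$. Theorem 3.2 gives a dual solution with $\theta(\bar v)=\kappa(\tau)=1$, that is, $\bar v=\ln2$. No other $v$ is possible. Indeed, (3.2) forces $\bar x>0$ to minimize $\Phi_\tau(\cdot,v)$, whose derivative is $e^x(2-e^v)$.
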